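# TECHNICAL REPORT

Claude

*Autonomous unpublished manuscript*

# UNLABELED SENSING: SOLUTION SETS WITH ALGEBRAIC COORDINATES

## ABSTRACT

When the order of the samples of a linear system is lost, several signals may explain the same data. For an odd number of equally spaced sampling vectors in the plane, Elhami et al. [1] showed that these signals have equal norms and are related by symmetries of the setting. We ask how much of this structure survives for an arbitrary matrix of full column rank, with repeated rows and rows of unequal length allowed. For noiseless samples and signals with real algebraic coordinates, we give a complete answer. Apart from a sign rule, the only constraints are the norm identity, its Galois conjugates and its analogue at each prime. Every finite set that meets them is exactly the solution set of some problem. The construction extends the nondegenerate case of Ellenberg and Hardt's solution of Smyth's conjecture to several linear relations and to real number fields. For fixed $K\ge4$ and large $N$, it also gives integer $N\times K$ matrices with at least $c_K(\log N/\log\log N)^{K-3}$ solutions, of which symmetry can explain only boundedly many.

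## 1. SOLUTION SETS IN AN ARBITRARY SAMPLING SETTING

We consider the noiseless problem

$$y=P\Phi x, \tag{1}$$

where $\Phi$ is a real $N\times K$ matrix of rank $K\ge2$. Its rows, the sampling vectors, may repeat and may have any length. The *solution set* consists of all $x\in\mathbb R^K$ that satisfy (1) for some permutation matrix $P$. Let $\mathbb F\subset\mathbb R$ be a number field with ring of integers $\mathcal O$.

**Theorem 1.** *Let $X$ be a finite nonempty subset of $\mathbb F^K\setminus\{0\}$, and let $\mathcal M$ be the $\mathcal O$-module it generates. Then $X$ is the solution set of (1), for some $N$, $\Phi$ and $y$, if and only if the following hold.*

- *(A) For every embedding $\sigma:\mathbb F\to\mathbb C$, there is a positive definite Hermitian matrix $Q_\sigma$ with $\sigma(x)^*Q_\sigma\,\sigma(x)=1$ for all $x\in X$.*
- *(B) No point of $X$ lies in $\mathfrak p\mathcal M$ for a prime ideal $\mathfrak p$ of $\mathcal O$.*
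- *(C) Either $X=-X$ or $X\cap(-X)=\emptyset$.*

*In that case $\Phi$ can be chosen with entries in $\mathcal O$.*

For $\mathbb F=\mathbb Q$, condition (A) puts $X$ on a centered ellipsoid. Condition (B) says that every point is primitive in the lattice generated by $X$. Thus any set of coprime integer pairs on a centered circle, with no antipodal pair, is a solution set. On the other hand, $(5,0)$, $(3,4)$ and $(3,-4)$ are never solutions together, because they generate $(1,0)$.

The proof of Theorem 1 in [1] has two steps: the solutions have equal norms, and they form one orbit of the symmetries of the setting. Our theorem shows that the first step is essentially all that extends to general matrices. In particular, if no linear map except the identity preserves $X$, then a setting with solution set $X$ has no symmetry at all. Removing symmetry, as the exponential spacing of [1] does, therefore cannot bound the number of solutions in general. This contrasts with generic matrices, for which the solution is unique when $N\ge2K$ [2].

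The closest earlier work is in number theory. If $K+1$ solutions satisfy $\sum c_ix_i=0$, then $\sum c_iP_iy=0$ for some permutation matrices $P_i$. Smyth [3] conjectured local conditions on integers $c_i$ under which such a nonzero $y$ exists, and Ellenberg and Hardt [4] proved the conjecture. Hardt and Yin [5] treated function fields and raised the question for number fields. The theorem of [4] concerns one relation over $\mathbb Q$, and it includes degenerate cases that our rank assumption excludes. We allow any number of relations over any real number field, and we prescribe the whole solution set.

The plan of correcting an approximate solution on the lattice points of an ellipsoid also appears in [4]. The products of binomials used below are the switching components of discrete tomography [6].

We write a finite multiset of vectors as $f=\sum_a f_az^a$ in a group ring, and set $\|f\|=\sum_a|f_a|$. An additive map $\pi$ acts by $\pi f=\sum_a f_at^{\pi a}$, which is a ring homomorphism. For a signal $x$, put $\pi_xa=\langle a,x\rangle$. Then $\pi_xf$ is the multiset of sample values of $x$.

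*Proof.* **Necessity.** Write $\Phi=\sum_j\alpha_j\Phi_j$ and $y=\sum_j\alpha_jy_j$, where the real numbers $\alpha_j$ are linearly independent over $\mathbb F$ and $\Phi_j,y_j$ have entries in $\mathbb F$. For $x\in X$, equation (1) holds for each $j$ separately, with the same $P$. Replace the $\alpha_j$ by nearby rationals, keeping one $K\times K$ minor nonzero. All points of $X$ remain solutions, so for (A) and (B) we may assume that $\Phi$ and $y$ have entries in $\mathbb F$.

Now $\|\sigma(\Phi)\sigma(x)\|_2=\|\sigma(y)\|_2>0$ on $X$, which gives (A). Let $\mathfrak y$ be the fractional ideal generated by the entries of $y$. Every vector in $\Phi\mathcal M$ has entries in $\mathfrak y$. If some $x\in X$ were in $\mathfrak p\mathcal M$, we would get $\mathfrak y\subset\mathfrak p\mathfrak y$, which is impossible. This gives (B).

Finally, in the original problem, if $x$ and $-x$ are both solutions, then $-y$ is a permutation of $y$. Hence $X=-X$, which gives (C).

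**Equal sample values.** Assume (A)–(C). Let $X_0$ contain one point from each antipodal pair if $X=-X$, and let $X_0=X$ otherwise. By (A), the points of $X_0$ are pairwise non-parallel.

Extend $\mathcal M$ by a free direct summand to a module $\mathcal M'\subset\mathbb F^K$ of rank $K$, and let

$$\Lambda=\{a\in\mathbb F^K:\langle a,\mathcal M'\rangle\subset\mathcal O\}.$$

For $x\in X_0$, the set $\pi_x\Lambda$ is an ideal of $\mathcal O$. If it were contained in a prime $\mathfrak p$, duality would give $x\in\mathfrak p\mathcal M'$, and hence $x\in\mathfrak p\mathcal M$. So $\pi_x\Lambda=\mathcal O$.

Regard $\Lambda$ and $Y=\mathcal O$ as lattices in $\mathbb F^K\otimes\mathbb R$ and $\mathbb F\otimes\mathbb R$. At each infinite place write $Q_\sigma=C_\sigma^*C_\sigma$, taking both matrices real at a real place, and use the coordinates $C_\sigma^{-T}\sigma(a)$. At that place, $\pi_x$ is the pairing with the unit vector $C_\sigma\sigma(x)$. These unit vectors are pairwise non-parallel, so the hypotheses of Theorem 2 below hold.

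Theorem 2 gives $f\in\mathbb Z[\Lambda]$ with nonnegative coefficients and $\pi_xf=g$ for all $x\in X_0$. It also makes $f$ positive on any finite set chosen in advance. We choose a set containing a basis of $\mathbb F^K$ and the supports of the polynomials $h_0,\dots,h_s$ below, none of which depends on $f$.

**Removing other solutions.** If $X=-X$, replace $f$ by $f(z)+f(z^{-1})$, so that $g$ is symmetric. Otherwise we arrange that $g$ is not symmetric. Summing the polynomials of Lemma 1 over $x$ gives $h_0$ with $\pi_xh_0=(1-t^q)^k$ for all $x\in X_0$. If $g$ is symmetric, replace $f$ by $(\|h_0\|+1)f+h_0$.

For each $x\in X_0$, choose a basis of $x^\perp$ inside $\Lambda$. Let $h_1,\dots,h_s$ be all products $\prod_{x\in X_0}(1-z^{v_x})$, where $v_x$ belongs to the basis chosen for $x$. The ring $\mathbb Z[\mathbb R]$ has no zero divisors. Hence a real signal $\tilde x$ satisfies $\pi_{\tilde x}h_j=0$ for all $j\ge1$ exactly when it is a multiple of a point of $X_0$.

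Take an integer $m>\sum_{j\ge1}\|h_j\|$ and put

$$F=m^sf+\sum_{j=1}^s m^{j-1}h_j .$$

The coefficients of $F$ are nonnegative and its support spans $\mathbb R^K$. Let $F$ list the rows of $\Phi$, and let $m^sg$ list the entries of $y$. Every point of $X_0$ is a solution.

Conversely, suppose $\pi_{\tilde x}F=m^sg$. Reducing modulo $m$ gives $\pi_{\tilde x}h_1=0$, since its coefficients have modulus less than $m$. Dividing by $m$ and repeating gives $\pi_{\tilde x}h_j=0$ for all $j\geq1$. So $\tilde x$ is a multiple of some $x\in X_0$, and $\|\Phi\tilde x\|_2=\|\Phi x\|_2$ forces $\tilde x=\pm x$. The point $-x$ is a solution exactly when $g$ is symmetric. Thus the solution set is $X$. Scaling $\Phi$ and $y$ by an integer puts their entries in $\mathcal O$. □

## 2. SAMPLING VECTORS WITH EQUAL PROJECTIONS

**Theorem 2.** *Let $\Lambda\subset\mathbb R^n$ and $Y\subset\mathbb R^d$ be lattices of full rank, with $1\le d<n$. Let $\pi_x:\mathbb R^n\to\mathbb R^d$, $x\in X$, be finitely many linear maps such that*

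$$\pi_x\pi_x^T=I,\qquad \pi_x\Lambda=Y,\qquad \|\pi_{x'}\pi_x^T\|_{\rm op}<1\quad(x\ne x'). \tag{2}$$

*For every finite $S\subset\Lambda$, there is $f\in\mathbb Z[\Lambda]$ with nonnegative coefficients, positive on $S$, such that $\pi_xf$ does not depend on $x$.*

We start from a smooth radial weight, whose projections are nearly equal. We make them exactly equal near the boundary by adding points. We then remove the remaining error in the interior, where the weight is large enough to absorb negative corrections.

The following parameters are used again in Section 3. Let $k\ge1$ be an integer, and let $H$ be large in terms of $n$ and satisfy these conditions:

- $k,|X|\le H$, and $\|\pi_{x'}\pi_x^T\|_{\rm op}\le1-1/H$ for $x\neq x'$.
- Nonzero vectors of $\Lambda$ and $Y$ have length at least $1/H$.
- The space $\mathbb R^n$ and each $\ker\pi_x$ are spanned by vectors of $\Lambda$ of length at most $H$.

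The last condition can be met because $\Lambda\cap\ker\pi_x$ has rank $n-d$. It lets us choose, for each $b\in Y$, a *lift* $a_x(b)\in\Lambda$ with

$$\pi_xa_x(b)=b,\qquad |a_x(b)-\pi_x^Tb|\le nH. \tag{3}$$

For integers $\kappa>n$ and $\lambda$, put

$$r=\kappa k,\qquad L=H^\lambda,\qquad T=L-2\sqrt L,\qquad G(u)=L^r\Big(1-\frac{|u|^2}{L^2}\Big)_+^{\,r}.$$

Constants in $O(\cdot)$ depend only on $n$. They do not depend on $\kappa$ or $\lambda$, provided that $\lambda$ is large and $H\ge\kappa$. A number is *small* if its modulus is at most $H^{O(r)}L^{O(k)}$, and a polynomial is small if its norm is.

We use only a bounded number of such estimates. We can therefore fix $\kappa$ and $\lambda$, depending only on $n$, so that every small quantity is at most $L^{r/4}$ and every radius $H^{O(1)}$ is at most $\sqrt L$. For comparison,

$$G(u)\ge(L-|u|)^r\ge L^{r/2}\qquad\text{when }|u|\le L-\sqrt L. \tag{4}$$

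*Proof.* We use Lemmas 1–4, which follow the proof. Take $k=|X|$ and $q$ from Lemma 1. Choose $H\geq q$ so that it also exceeds all the constants below that depend only on $S$, $\Lambda$, $Y$, the maps, $q$ and $k$. Let $f_1$ be given by Lemma 3.

For a coset $\Gamma$ of $q\Lambda$ and a monomial $p$ of degree less than $k$, Lemmas 2 and 3 show that

$$\sum_{a\in\Gamma}(f_1)_a\,p(a)-\frac1{\operatorname{covol}(q\Lambda)}\int Gp \tag{5}$$

is small. The sums in (5) are finitely many linearly independent functionals on $\mathbb R[\Lambda]$. Applying a fixed right inverse, we obtain a small real polynomial $\theta$, supported in $|a|\le H$, such that (5) vanishes for $f_2=f_1+\theta$.

The preimage in $\Lambda$ of a coset of $qY$ consists of $q^{n-d}$ cosets of $q\Lambda$. Also, for a polynomial $p$ on $\mathbb R^d$, the integral $\int G\cdot(p\circ\pi_x)$ does not depend on $x$, because $G$ is radial. Fix $x_0\in X$ and put

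$$e_x=\pi_{x_0}f_2-\pi_xf_2 .$$

On every coset of $qY$, all moments of $e_x$ of degree less than $k$ then vanish. Moreover, $e_x$ is small and supported in $|b|\le T$.

By Lemma 4, $e_x$ is a combination of terms $t^b\prod_{j=1}^k(1-t^{w_j})$ whose coefficients have a small absolute sum. Here $|b|\le T+H$, and the $w_j$ lie in a fixed finite subset of $qY$. Replace each term by $z^{a_x(b)}B$, with $B$ from Lemma 1. This gives a small polynomial $c_x$, supported in $|a|\le L-\sqrt L$, with

$$\pi_xc_x=e_x,\qquad \pi_{x'}c_x=0\quad(x'\ne x).$$

All projections of $f_3=f_2+\sum_xc_x$ therefore equal $\pi_{x_0}f_2$. The difference $f_3-f_1$ is small and supported in the ball of (4). So $f_3$ is nonnegative everywhere and positive on that ball, which contains $S$.

Equality of the projections is a linear system with integer coefficients. Among its solutions supported within the support of $f_3$, the rational ones are dense. We take one that is positive on this support and clear denominators. □

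**Lemma 1.** *Assume (2) and let $k=|X|$. There is an integer $q\ge1$ with the following property. For each $x\in X$ and $w_1,\dots,w_k\in qY$, some $B\in\mathbb Z[\Lambda]$ satisfies $\pi_xB=\prod_j(1-t^{w_j})$ and $\pi_{x'}B=0$ for all $x'\ne x$.*

*Proof.* By (2), the row spaces of $\pi_x$ and $\pi_{x'}$ meet only at zero, so $\ker\pi_x+\ker\pi_{x'}=\mathbb R^n$. Hence $\pi_x(\Lambda\cap\ker\pi_{x'})$ has finite index in $Y$. Choose $q$ so that all these subgroups contain $qY$.

We can now pick $v_j\in\Lambda$ with $\pi_xv_j=w_j$, such that each $x'\neq x$ has $\pi_{x'}v_j=0$ for some $j$. Take $B=\prod_j(1-z^{v_j})$. □

**Lemma 2.** *Let $\Gamma\subset\Lambda$ be a lattice whose real span $E$ is spanned by vectors of $\Gamma$ of length at most $H^2$. For every $u_0\in\mathbb R^n$ and every monomial $p$ of degree less than $k$, the difference*

$$\sum_{a\in u_0+\Gamma}G(a)p(a)-\frac1{\operatorname{covol}\Gamma}\int_{u_0+E}Gp$$

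*is small. The derivatives of $Gp$ of order $r$, in any unit direction, are small almost everywhere.*

*Proof.* Inside the ball $|u|\le L$ we have $Gp=L^{r+\deg p}A(u/L)$, where $A(u)=p(u)(1-|u|^2)^r$. Cauchy's estimate on a unit disc bounds the directional derivatives of $A$ of order $r$ by $r!\,2^k4^r$ on the unit ball. Since $r\le H^2$, those of $Gp$ are at most $H^{O(r)}L^k$.

The function $Gp$ has Lipschitz derivatives of order $r-1$, so we may integrate by parts $r$ times. Its Fourier transform on $u_0+E$ is then at most $(2L)^nH^{O(r)}L^k|\xi|^{-r}$.

Nonzero vectors of the dual lattice of $\Gamma$ have length at least $H^{-2}$. As $r>n$, the sum of $|\xi|^{-r}$ over these vectors is at most $H^{O(r)}$. Minkowski's theorem gives $\operatorname{covol}\Gamma\ge H^{-O(1)}$. Poisson summation completes the proof. □

**Lemma 3.** *There is $f_1\in\mathbb Z[\Lambda]$, supported in $|a|\le L+nH$, such that $(f_1)_a\ge\lfloor G(a)\rfloor$ and $f_1-\sum_aG(a)z^a$ is small. Moreover, every difference $\pi_xf_1-\pi_{x'}f_1$ is small and supported in $|b|\le T$.*

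*Proof.* Put $f_0=\sum_a\lfloor G(a)\rfloor z^a$. The ball of radius $L$ contains $(HL)^{O(1)}$ points of either lattice, so the rounding error is small.

By (2), the lattice $\Lambda\cap\ker\pi_x$ has covolume $\operatorname{covol}\Lambda/\operatorname{covol}Y$. The integral of $G$ over $\{\pi_xu=b\}$ depends only on $|b|$. Lemma 2 therefore shows that $\pi_xf_0-\pi_{x'}f_0$ is small.

For $T<|b|\le L$, let $m_b=\max_x(\pi_xf_0)_b$, and define

$$f_1=f_0+\sum_{x}\ \sum_{T<|b|\le L}\big(m_b-(\pi_xf_0)_b\big)z^{a_x(b)} .$$

The added polynomial is small and nonnegative. For $x'\ne x$, (3) gives

$$|\pi_{x'}a_x(b)|\le(1-1/H)L+nH\le T .$$

So the points added for $x$ do not affect the other projections outside radius $T$. Every projection has coefficient $m_b$ for $T<|b|\le L$, and coefficient zero for $|b|>L$. □

**Lemma 4.** *Fix $Y$, $q$ and $k$. There are a constant $c$ and a finite set $W\subset qY$ with the following property. Let $e\in\mathbb R[Y]$ be supported in $|b|\le T$, where $T\ge1$, and let its moments of degree less than $k$ vanish on every coset of $qY$. Then $e$ is a combination of terms*

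$$t^b\prod_{j=1}^k(1-t^{w_j}),\qquad |b|\le T+c,\quad w_j\in W,$$

*whose coefficients have absolute sum at most $cT^k\|e\|$.*

*Proof.* Let $W$ consist of a basis of $qY$ and its negatives, and let $\mathfrak a$ be the ideal generated by $1-t^w$, $w\in W$. On each coset, the moment condition says that a Laurent polynomial vanishes to order $k$ at $(1,\dots,1)$. Hence $e\in\mathfrak a^k$.

Fix representatives for the cosets, and join each $b$ to its representative $b_0$ by a path with steps in $W$. By following the straight segment, we can use at most $c_1(1+|b|)$ steps and stay within radius $|b|+c_1$, for a constant $c_1$. Telescoping gives

$$t^b=t^{b_0}-\sum_{\text{steps }b'\to b'+w}t^{b'}(1-t^w).$$

Apply this identity to each $t^{b'}$ in turn, for $k$ rounds in total. This writes $e$ as a combination of the required kind, plus a remainder in the fixed finite-dimensional space

$$U=\operatorname{span}\Big\{t^{b_0}\prod_{j=1}^i(1-t^{w_j}):\ i<k\Big\}.$$

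The absolute sum of all coefficients is at most a constant times $T^k\|e\|$. The remainder lies in $U\cap\mathfrak a^k$. We express a basis of this fixed space through the generators of $\mathfrak a^k$, and enlarge $c$ accordingly. □

## 3. NUMBER OF SAMPLES IN THE INTEGER SETTING

The last step of the proof of Theorem 2 gives no control on the denominators, and hence on $N$. For integer signals we can replace the corrections by explicit ones.

**Theorem 3.** *Let $X\subset\mathbb Z^K$ consist of primitive, pairwise non-parallel vectors of the same length $R$. Let $q_1,\dots,q_k$ be positive integers. Suppose that each $x\in X$ has a finite set $V_x\subset\mathbb Z^K$ such that:*

- *every other point of $X$ is orthogonal to some $v\in V_x$;*
- *the numbers $|\langle v,x\rangle|$, $v\in V_x$, form a sublist of $q_1,\dots,q_k$, counting multiplicities.*

*Let $H_0\ge2$ bound $R$, $k$, the $q_j$ and the lengths of all these $v$. Then all points of $X$ solve one problem (1) with an integer matrix of rank $K$, at most $H_0^{Ck}$ rows, and entries of modulus at most $H_0^C$. Here $C$ depends only on $K$.*

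For any such $X$, we can use one vector of the form $x'_ie_j-x'_je_i$ for each pair $x\neq x'$. This gives $N\le(2R)^{C'|X|^2}$, with $C'$ depending only on $K$. Section 4 uses sets for which $k$ is much smaller.

*Proof.* Take $\Lambda=\mathbb Z^K$, $Y=R^{-1}\mathbb Z$ and $\pi_xa=\langle a,x\rangle/R$. We let $t$ stand for the generator of $Y$, so that $\pi_xz^a=t^{\langle a,x\rangle}$. Since $|\langle x,x'\rangle|\le R^2-1$ for $x\neq x'$, the conditions of Section 2 hold with $H=H_0^{O(1)}$. Take $f_1$ from Lemma 3, and put

$$\beta(t)=\prod_{j=1}^k(1+t+\dots+t^{q_j-1}),\qquad D(t)=(1-t)^k\beta(t)=\prod_{j=1}^k(1-t^{q_j}).$$

We first make the projections agree modulo $D$.

**The factor $(1-t)^k$.** Let $\mu_j$ be an integer nearest to $\int G(u)u_1^j\,du$, so that $\mu_j=0$ for odd $j$. Define a linear functional $\ell$ on polynomials of degree less than $k$ by

$$\ell(\langle u,\xi\rangle^j)=\mu_j|\xi|^j\qquad\text{for all }\xi\in\mathbb R^K.$$

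For a multi-index $\alpha$ of degree $j$, this gives $\ell(u^\alpha)=\mu_jc_\alpha$, where $k!\,c_\alpha\in\mathbb Z$ and $0\le c_\alpha\le K^j$. Since $G$ is radial, $\int Gu^\alpha=c_\alpha\int Gu_1^j$. By Lemmas 2 and 3, $\ell(u^\alpha)-\sum_a(f_1)_aa^\alpha$ is small. Put

$$\theta=\sum_{\deg\alpha<k}\Big[\ell\Big(\binom u\alpha\Big)-\sum_a(f_1)_a\binom a\alpha\Big](z-1)^\alpha .$$

This polynomial is small, and $(k!)^2\theta$ has integer coefficients. The moments of $f_1+\theta$ of degree less than $k$ are given by $\ell$. So $\pi_x(f_1+\theta)$ has moments $\mu_jR^j$ for $j<k$, and its class modulo $(1-t)^k$ does not depend on $x$.

**The factor $\beta$.** Let $A$ be the Taylor polynomial of $1/\beta$ at $t=1$, of degree $r-1$. Write

$$\omega=\beta A=1+(t-1)^rA_1 .$$

With $\tau=t-1$, each factor of $\beta$ has the expansion

$$1+t+\dots+t^{q-1}=q\sum_{i\ge0}\frac1{i+1}\binom{q-1}{i}\tau^i. \tag{6}$$

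For $|\tau|\le1/(2H)$, the sum in (6) is within $1/2$ of $1$. Cauchy's estimate then gives $\|\omega\|\le H^{O(r)}$. Each division by $t-1$ multiplies the norm by at most $H^{O(1)}$, so $\|A_1\|\le H^{O(r)}$ as well.

The power series whose $i$-th coefficient lies in $\frac1{(2i)!}\mathbb Z$ form a ring, in which those with constant term $1$ are invertible. The sums in (6) belong to this ring. Hence $\beta(1)(2r)!\,\omega$ has integer coefficients.

Put $\Omega=\prod_{i=1}^K\omega(z_i)$ and $f^*=\Omega(f_1+\theta)$. Lemmas 2 and 3 show that each finite difference $(z_i-1)^rf_1$ is small. Telescoping $\Omega-1$ then shows that $f^*-f_1$ is small.

Let $\zeta\ne1$ be a $q_j$-th root of unity. Since $x$ is primitive, $\zeta^{x_i}\ne1$ for some $i$. The $j$-th factor of $\beta(t^{x_i})$ then vanishes at $\zeta$. Applying this to each $j$ shows that $\beta$ divides $\pi_x\Omega$. Also $\pi_x\Omega\equiv1\pmod{(1-t)^k}$. Therefore the class of $\pi_xf^*$ modulo $D$ does not depend on $x$.

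**Moving the correction to the origin.** Reduce $f^*-f_1$ modulo $D(z_1),\dots,D(z_K)$ to a polynomial $\rho$ with all exponents in $[0,\deg D)$.

For $|m|\le2L$, the quotient of $t^m$ by $D$ is a truncated expansion of $t^m/D$ at zero or at infinity. Its coefficients are integers of modulus at most $(2L+1)^k$. So $\rho$ is small, is supported within radius $H^{O(1)}$, and has no new denominators.

Put $f_2=f_1+\rho$. Since $D(t)$ divides every $D(t^{x_i})$, we have $\pi_xf_2\equiv\pi_xf^*\pmod D$. Fix $x_0\in X$. Then $e_x=\pi_{x_0}f_2-\pi_xf_2$ is small, supported in $|b|\le T$, and divisible by $D$.

**Removing the error.** Orient the vectors $v\in V_x$ so that $\langle v,x\rangle>0$, and let $B_x=\prod_{v\in V_x}(1-z^v)$. Then $\pi_xB_x$ divides $D$, and $\pi_{x'}B_x=0$ for $x'\ne x$.

Exact division by $1-t^q$ is a running sum. It preserves the interval containing the support, adds no denominators, and multiplies the norm by at most $2RL+1$. Hence $e_x/\pi_xB_x$ is small and supported in $|b|\le T$. Lift it term by term, using (3), to a polynomial $h_x$, and put

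$$f_3=f_2+\sum_xB_xh_x .$$

All projections of $f_3$ equal $\pi_{x_0}f_2$. By (4), $f_3$ is nonnegative, and it is positive on the ball of radius $L-\sqrt L$.

A common denominator is $(k!)^2\big(\beta(1)(2r)!\big)^K\le H^{O(r)}$. After clearing it, the sum of the coefficients is at most $H^{O(r)}L^{O(r)}$. All vectors in the support have length at most $2L$. Since $\kappa$ and $\lambda$ depend only on $K$, the stated bounds follow. □

## 4. LOWER BOUND ON THE NUMBER OF SOLUTIONS FOR INTEGER MATRICES

The equally spaced settings of [1] have many solutions, but for large $N$ they need irrational entries. By Minkowski's theorem on finite subgroups of $GL_K(\mathbb Q)$, an integer matrix of rank $K$ has only boundedly many symmetries in each dimension. The number of its solutions can still be large.

**Theorem 4.** *Let $M(N,K)$ be the largest number of solutions of (1) over all $y$ and all integer $N\times K$ matrices of rank $K$. For fixed $K\ge4$, there is $c_K>0$ such that, for all large $N$,*

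$$M(N,K)\ge c_K\Big(\frac{\log N}{\log\log N}\Big)^{K-3}.$$

*In the plane, $M(N,2)\ge(\log N)^{0.63}$ for all large $N$.*

*Proof.* Adding zero rows shows that $M(N,K)$ is nondecreasing in $N$.

Let $K\ge4$. The vectors $u\in\{1,\dots,m\}^{K-1}$ have at most $(K-1)m^2$ different lengths. Let $X$ consist of the points $(1,u)$ with the most frequent length. They are primitive and pairwise non-parallel, and $|X|\ge m^{K-3}/(K-1)$. Take

$$V_x=\{e_i-ce_1:\ 2\le i\le K,\ 1\le c\le m,\ c\ne x_i\}.$$

Every other point of $X$ is orthogonal to one of these vectors. The numbers $|x_i-c|$ take each value in $\{1,\dots,m\}$ at most $2(K-1)$ times. Theorem 3 applies with $k=2(K-1)m$ and $H_0=O(m)$, and gives $N\le m^{O(m)}$. This proves the first bound.

In the plane, factor the first $s$ primes congruent to $1$ modulo $4$ as $p_i=\gamma_i\bar\gamma_i$ in the Gaussian integers. Let $X$ consist of the $2^s$ products that contain one of $\gamma_i,\bar\gamma_i$ for each $i$. By unique factorization, they are primitive and pairwise non-parallel. They have the same length $R=\exp(O(s\log s))$.

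Let $V_x$ consist of the other points of $X$, rotated by a right angle. The resulting inner products have modulus $|\operatorname{Im}(x\bar x')|$. Each $x\bar x'$ is a product with one factor from $\{p_i,\gamma_i^2,\bar\gamma_i^2\}$ for each $i$, and for fixed $x$ it determines $x'$. So one list of $k=3^s-1$ integers serves every $x$. Theorem 3 gives $\log N=O(3^ss\log s)$, and the bound follows from $\log_32>0.63$. □

The planar examples have at least $M=2^s$ solutions and integer samples with $\log\|y\|_2\le M^{1.59}$ for large $s$. The next lemma shows that exponential growth cannot be avoided. Related divisibility obstructions are known for rational spherical designs [7, 8].

**Lemma 5.** *Suppose that $K=2$, that $\Phi$ and $y\neq0$ have integer entries, and that (1) has $M$ solutions. Then every prime $p<M/4$ divides $\|y\|_2^2$. Consequently, $\log\|y\|_2^2\ge(1/4-o(1))M$.*

*Proof.* Change coordinates so that the columns of $\Phi$ form a basis of the integer vectors in its range. The solutions are then integer points on the ellipse $\|\Phi x\|_2^2=\|y\|_2^2$.

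Suppose that a prime $p<M/4$ does not divide $\|y\|_2^2$. Then this equation has at most $2p$ solutions modulo $p$. So three solutions $x,x',x''$ of (1) are congruent modulo $p$.

For each residue $c$, let $s_c$ be the sum of the rows $a$ with $\langle a,x\rangle\equiv c$. Its inner product with each of $x,x',x''$ equals the sum of the sample values congruent to $c$. Three points on an ellipse are not collinear, so $s_c=0$. Hence

$$\|y\|_2^2\equiv\sum_c c\,\langle s_c,x\rangle=0\pmod p,$$

a contradiction. The last claim follows from the prime number theorem. □

We have not determined the exact growth of $M(N,K)$, and Theorem 1 does not classify solution sets with transcendental coordinates.
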